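# On the Minimax Regret of Normalized Ranking Measures with Top-k Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly ranks $m$ objects and sees the relevance of only the $k$ objects that it ranks first. Zhang and Tewari (2023) found the minimax regret rates of this game for three unnormalized measures. For the normalized measures AUC, NDCG and Average Precision (AP), the only published result with $k<m$ that we know of is linear regret at $k=1$.

We determine the minimax regret of all three, jointly in $m$, $k$ and the horizon $T$, up to polylogarithmic factors whenever $k/m$ is bounded away from one. For $T\le\exp(m^{1/6})$ it is $\min\{T,m^\theta T^{1-\theta}\}$ for AUC and NDCG, and $T^{1-\theta}$ for AP, where
$$\theta=\min\Big\{\frac13,\ \frac{k}{2m-k}\Big\}.$$
The exponent thus varies continuously with the observed fraction of the list, with a phase transition at one half. An explicit formula covers all longer horizons. We also find the rate for NDCG@$n$ and give algorithms that attain these rates, in polynomial time except for AP.

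## 1 Introduction

Rankings are usually judged by normalized measures. Area Under Curve (AUC), Normalized Discounted Cumulative Gain (NDCG) and Average Precision (AP) each divide a raw score by a function of the number of relevant objects. Relevance labels are expensive, so often only the top of a list is labeled. The learner then does not know the normalizer.

Chaudhuri and Tewari (2017) modeled this situation as a repeated game with *top-$k$ feedback*. They studied the three measures above and three unnormalized ones: Pairwise Loss, DCG and Precision@$n$. They proved that the normalized measures have linear regret when $k=1$, and asked for the minimax rates when $k>1$. Zhang and Tewari (2023) answered this for the unnormalized measures. They noted that nonlinearity obstructs the unbiased estimators needed for the other three. Work on click models (Lattimore et al., 2018; Chen et al., 2022) avoids this obstacle because the reward there is observed.

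The usual tool for such questions is the classification of finite partial monitoring games (Bartók et al., 2014; Lattimore and Szepesvári, 2019). It gives every fixed game one of the rates $0$, $T^{1/2}$, $T^{2/3}$ or $T$. Intermediate exponents are known to occur with infinitely many outcomes (Lattimore, 2022). A ranking game has $2^m$ outcomes, and we show that its limiting rate can take exponentially long to appear.

**Our contributions:** We prove matching upper and lower bounds for AUC, NDCG and AP as functions of $m$, $k$ and $T$. If a constant fraction of the list is observed, the average regret falls polynomially in $T$ over all horizons polynomial in $m$, and far beyond. We find the exact exponent. We also find the level at which the average regret finally stops falling.

The closest technical work concerns *lossy population recovery*, where one estimates the probability of a binary string from samples with randomly erased coordinates (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy et al. (2017) and De et al. (2020) determined its sample complexity, and the former exhibit a transition at erasure probability one half. Our Lemma 4 adapts the duality and three-lines argument of Polyanskiy et al. In ranking, the learner also chooses the observed coordinates adaptively and pays for that choice, and our lower bounds must account for both.

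## 2 Notations and Problem Setup

Proofs are collected in the appendices.

The objects are $[m]=\{1,\dots,m\}$. A ranking $\sigma$ puts object $\sigma(i)$ at rank $i$. Relevance is binary, and we identify a relevance vector with its set $R\subseteq[m]$ of relevant objects. A ranking measure is a gain $RG(\sigma,R)\in[0,1]$.

An oblivious adversary fixes $R_1,\dots,R_T$. In round $t$ the learner draws $\sigma_t$ and observes $R_t\cap\{\sigma_t(1),\dots,\sigma_t(k)\}$. The minimax regret is
$$\mathcal R_T^*=\inf_{\text{learner}}\ \max_{R_1,\dots,R_T}\Big(\max_\sigma\sum_{t=1}^T RG(\sigma,R_t)-\mathbb E\sum_{t=1}^T RG(\sigma_t,R_t)\Big).$$
It is at most $T$ and is non-increasing in $k$.

Throughout,
$$p=k/m,\qquad L=\ln(mT),\qquad \nabla g(r)=g(r)-g(r+1).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Ranking Measures

Let $w(i)=1/\log_2(1+i)$ and $Z(r)=\sum_{i\le r}w(i)$. Let $r=|R|$, and let $i_1<\dots<i_r$ be the ranks of the relevant objects.

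**Area Under Curve (AUC)**
$$AUC(\sigma,R)=\frac{|\{(a,b):a\in R,\ b\notin R,\ \sigma^{-1}(a)<\sigma^{-1}(b)\}|}{r(m-r)}.$$

**Normalized Discounted Cumulative Gain (NDCG)**
$$NDCG(\sigma,R)=\frac1{Z(r)}\sum_{l=1}^r w(i_l),\qquad NDCG@n(\sigma,R)=\frac1{Z(\min\{r,n\})}\sum_{l:\,i_l\le n}w(i_l).$$

**Average Precision (AP)**
$$AP(\sigma,R)=\frac1r\sum_{l=1}^r\frac l{i_l}.$$

A measure is set to zero when its denominator vanishes. All of these measures are *monotone*: moving a relevant object up, or an irrelevant object down, never lowers the gain.

Up to a term that does not depend on $\sigma$, each of AUC, NDCG and AP equals $\langle W(\sigma),X(R)\rangle$. The coordinates are indexed by sets $I$ and come in at most two blocks, with $0/0=0$:

| Block | $I$ | $W_I(\sigma)$ | $X_I(R)$ |
|---|---|---|---|
| NDCG | $\{a\}$ | $w(\sigma^{-1}(a))$ | $\mathbb 1(a\in R)/Z(r)$ |
| AP, first | $\{a\}$ | $1/\sigma^{-1}(a)$ | $\mathbb 1(a\in R)/r$ |
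| AP, second | $\{a,b\}$ | $1/\max\{\sigma^{-1}(a),\sigma^{-1}(b)\}$ | $\mathbb 1(a,b\in R)/r$ |
| AUC, first | $\{a\}$ | $-\sigma^{-1}(a)/m$ | $\mathbb 1(a\in R)/r$ |
| AUC, second | $\{a\}$ | $\sigma^{-1}(a)/m$ | $\mathbb 1(a\notin R)/(m-r)$ |

For AUC this follows because the number of wrongly ordered pairs is $\sum_l i_l-r(r+1)/2$.

Every block has the form $X_I(R)=\mathbb 1(I\subseteq R)\,g(|R|-|I|)$, with $R$ replaced by its complement in the last row. Here $g(r)$ is one of $1/Z(r+1)$, $1/(r+1)$ and $1/(r+2)$. We call these three functions the *normalizers*. Put
$$D=m\ \text{ for AUC and NDCG},\qquad D=1\ \text{ for AP}.$$
For $m\ge6$ we have $\|W(\sigma)\|_2^2\le 2D\ln m$, and $g(r)\le 2\ln m/(r+1)$ for $r<m$.

## 4 Summary of Results

1. For $T\le\exp(m^{1/6})$, the minimax regret for AUC, NDCG and AP is $\min\{T,D^\theta T^{1-\theta}\}$, up to factors polynomial in $L/(1-p)$ (Theorem 7).

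2. For every $T$, it is $T\Phi$ up to factors polynomial in $m$ (Theorem 8), where
$$\Phi=\max_{0\le j\le k+1}\min\Big\{b_m(j)^{1/2},\ \Big(\frac{b_m(j)^2}{T\,b_k(j)}\Big)^{1/3}\Big\},\qquad b_d(j)=\prod_{i=0}^{j-1}\frac{d-i}{d+2+i}.$$
Since $b_k(k+1)=0$, the second entry is read as $+\infty$ when $j=k+1$.

3. For $T\le\exp(m^{1/6})$ and fixed $n\ge2$, the minimax regret for NDCG@$n$ is $T^{1-\theta'}$ up to factors polynomial in $L$, where $\theta'=\min\{\frac12,\frac{k}{2(m-k)}\}$ (Theorem 9).

4. Polynomial-time algorithms attain these rates for AUC, NDCG and NDCG@$n$ (Theorems 9 and 10).

The first two results assume $k\le m-5$. When $T>\exp(m^{1/6})$, a polynomial in $m$ is a polynomial in $L$. Together they therefore cover every horizon up to factors polynomial in $L/(1-p)$.

## 5 Estimating a Normalizer from a Sample

### 5.1 Normalizers and Beta-Binomial Measures

The first lemma lets us treat the three measures together.

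**Lemma 1 (Normalizers are mixtures of powers).** Each normalizer has the form $g(r)=\int_0^1s^r\,d\mu(s)$ for a nonnegative measure $\mu$ of mass at most one. For $1/Z(r+1)$ and $1/(r+1)$, the measure $\mu$ has density at least $1/2$.

Fix $\beta\ge1$ and draw $x\in[0,1]$ with density $\beta(1-x)^{\beta-1}$. Form a set $\mathbf S$ by including each of $d$ objects independently with probability $x$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the law of $x$, with signs chosen so that $\varphi_j(0)>0$. Define
$$\pi_d(S)=\mathbb P(\mathbf S=S),\qquad \nu_{d,j}(S)=\mathbb E[\varphi_j(x)\mathbb 1(\mathbf S=S)],\qquad \lambda_{d,j}=\prod_{i=0}^{j-1}\frac{d-i}{d+\beta+1+i}.$$

The marginals of $\pi_d$ and $\nu_{d,j}$ on any $d'$ of the objects are $\pi_{d'}$ and $\nu_{d',j}$. The ratio $H_{d,j}=\nu_{d,j}/\pi_d$ depends only on $|S|$. The number $\lambda_{d,j}$ is non-decreasing in $d$, vanishes for $j>d$, and equals $b_d(j)$ when $\beta=1$.

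Part (a) below is the known spectral decomposition of the beta-binomial Gibbs sampler (Diaconis et al., 2008).

**Lemma 2 (Beta-binomial identities).**

(a) Under $\pi_d$, the functions $H_{d,j}$ are orthogonal and $\mathbb E H_{d,j}^2=\lambda_{d,j}$.

(b) $\nu_{d,j}(\emptyset)=\frac{\beta}{d+\beta}\sqrt{1+2j/\beta}\ \lambda_{d,j}$.

(c) For $j\le d$ there are numbers $c_0=1$ and $0\le c_r\le\binom{j+r}{r}$ such that, for every function $g$,
$$\sum_S\nu_{d,j}(S)\,g(|S|)=\nu_{d,j}(\emptyset)\sum_{r=0}^{d-j}c_r\nabla^jg(r).$$

### 5.2 Two Estimators

We use biased estimators and trade their bias against their size. The first works at every horizon but loses powers of $m$.

**Lemma 3 (Sampling without replacement).** Let $3\le k\le m-5$ and $i\in\{1,2\}$. Among $m-i$ objects of which $r$ are marked, let $Y_r$ count the marked objects in a uniform subset of size $k-i$. For each normalizer $g$ there is a function $f$ such that, for all $y$ and $r$,
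$$|f(y)|\le m^C\sqrt{T\Phi^3},\qquad |\mathbb Ef(Y_r)-g(r)|\le m^C\Phi.$$

The second avoids those powers of $m$.

**Lemma 4 (Independent sampling).** Let $L\ge2$, $0<q\le1/2$, $0<\varepsilon\le1$ and $Y_r\sim\mathrm{Bin}(r,q)$. Put
$$u=1-1/L,\qquad h=\frac{1-q}{qu^2},\qquad V=\varepsilon^{1-h}.$$
The following bounds hold for all $0\le y,r<m$.

(a) For each normalizer $g$ there is an $f$ with
$$|f(y)|\le g(y)+\frac{LV}{y+1},\qquad |\mathbb Ef(Y_r)-g(r)|\le\frac{L\varepsilon}{q(r+1)}.$$

(b) If $|g|\le1$ and $g(r)=0$ for $r\ge n$, there is an $f$ with $|f(y)|\le(4L)^nV$ and $|\mathbb Ef(Y_r)-g(r)|\le(4L)^n\varepsilon$.

## 6 Minimax Regret Rates for AUC, NDCG and AP

The hard instances contain pairs of objects that are relevant equally often. The two objects of a pair differ in how many *other* objects are relevant along with them. Normalization turns this into a difference in value that is hard to detect from $k$ labels.

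Split the objects into three groups:

- $N$ pairs of *targets*, with $N=1$ for AP;
- a set $F$ of $M$ *hidden* objects, with $1\le M\le(m-k)/2$;
- a *crowd* of the remaining $m'=m-2N-M$ objects.

Choose $\beta\ge1$, an odd $j\le m'$, and $\alpha\in(0,1]$. On subsets of the crowd, let $\Delta=\nu_{m',j}/\sqrt{\lambda_{m',j}}$. Lemma 2(a) gives $\sum_S|\Delta(S)|\le1$. We can therefore fix a probability distribution $\tilde\pi\ge(\pi_{m'}+|\Delta|)/2$.

A vector $\xi\in\{\pm1\}^N$ selects a winner and a loser in each pair. Write $\mathrm{sgn}_\xi(a)=1$ for winners and $-1$ for losers. A *probe* is a set $\{a\}\cup A\cup S$ drawn as follows:

1. The target $a$ is uniform.
2. Independently, $A$ is empty with probability $1/2$, and otherwise is a uniform singleton of $F$.
3. The subset $S$ of the crowd has law $\tilde\pi+\frac\alpha2\,\mathrm{sgn}_\xi(a)(-1)^{|A|}\Delta$.

Let $\omega=c_*(1-p)M/(m\ln^2m)$, where $c_*\le1/100$ is a small absolute constant. Under the distribution $P_\xi$, the set $R$ is a single uniform target with probability $1/2$. It is $[m]\setminus F$ with probability $1/2-\omega$, and a probe with probability $\omega$.

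For a ranking $\sigma$, let $U(\sigma)$ count the hidden objects in its top $k$. Let $e_\xi(\sigma)$ count the pairs whose loser is above their winner. Let $\mathrm{gap}_\xi(\sigma)$ be the shortfall of its expected gain from the best expected gain under $P_\xi$. Finally, put
$$\rho=\frac{\lambda_{\min\{k,m'\},j}}{\lambda_{m',j}},\qquad G=\frac{\beta\sqrt{\lambda_{m',j}}}{2(j+2)(m'+\beta)}.$$

**Lemma 5 (Information and its price).** For AUC, NDCG and AP, and every ranking $\sigma$:

(a) If $\xi$ and $\xi'$ differ in one coordinate, the relative entropy between the feedback distributions under $P_\xi$ and $P_{\xi'}$ is at most $2\omega\alpha^2\rho\,U(\sigma)/(NM)$.

(b) $\mathrm{gap}_\xi(\sigma)\ge\omega\, U(\sigma)/M$.

(c) $\mathrm{gap}_\xi(\sigma)\ge c\,\omega\alpha G\,e_\xi(\sigma)^2/(ND\ln^2m)$.

The learner must thus either pay for information or misorder many pairs.

**Lemma 6 (General lower bound).** With $\Gamma=(1-p)MNG/(mD\ln^4m)$,
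$$\mathcal R_T^*\ge c\min\big\{T\Gamma,\ (N/\rho)^{1/3}(T\Gamma)^{2/3}\big\}.$$

Two choices of the parameters give the lower bounds in our main theorems. The upper bounds come from Section 8.

**Theorem 7 (Minimax regret at subexponential horizons).** Let $1\le k\le m-5$, $T\le\exp(m^{1/6})$ and $\theta=\min\{\frac13,\frac{p}{2-p}\}$. For AUC, NDCG and AP,
$$\Big(\frac{1-p}{L}\Big)^{C}\min\{T,D^\theta T^{1-\theta}\}\ \le\ \mathcal R_T^*\ \le\ L^C\min\{T,D^\theta T^{1-\theta}\}.$$

**Theorem 8 (Minimax regret at every horizon).** Let $1\le k\le m-5$ and $T\ge1$. For AUC, NDCG and AP,
$$m^{-C}\,T\Phi\ \le\ \mathcal R_T^*\ \le\ m^{C}\,T\Phi.$$

**Discussion.** In Theorem 7, labeling a quarter, a third and a half of the list gives the powers $T^{6/7}$, $T^{4/5}$ and $T^{2/3}$. Any larger fixed fraction below one leaves the exponent at $2/3$. At the other extreme, if $k\le m/L$, the regret is within a polylogarithmic factor of $T$. The lower bounds hold even for i.i.d. relevance vectors.

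Theorem 8 reconciles these exponents with the classification theorem. For fixed $m$ and $k$, the term $j=k+1$ eventually dominates, and the regret becomes linear. Up to powers of $m$, its slope is
$$b_m(k+1)^{1/2}=\exp(-\Theta(k^2/m)).$$
This is exponentially small in $m$ when $k$ is proportional to $m$. The scale $k\approx\sqrt m$ is familiar from approximate inclusion-exclusion (Linial and Nisan, 1990).

## 7 Minimax Regret Rate for NDCG@n

With a cutoff, ranks $n+1,\dots,k$ can be used for exploration at no cost. This changes the exponent but not the location of the transition.

**Theorem 9 (Minimax regret for NDCG@$n$).** Fix $n\ge2$. Let $m\ge n+2$, $1\le k\le m$, $T\le\exp(m^{1/6})$ and $\theta'=\min\{\frac12,\frac p{2(1-p)}\}$. There is a constant $C_n$ such that
$$L^{-C_n}T^{1-\theta'}\le\mathcal R_T^*\le L^{C_n}T^{1-\theta'}.$$
The upper bound is attained with $m^{O(n)}$ operations per round.

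**Discussion.** Precision@$n$ has regret $\mathrm{poly}(m)\sqrt T$ already at $k=1$ (Zhang and Tewari, 2023). NDCG@$n$ needs half of the list to reach the exponent $1/2$, even for $n=2$.

## 8 Efficient Algorithm for Obtaining the Minimax Regret Rates

We combine random exploration with online gradient ascent (Zinkevich, 2003) on $\mathcal K=\mathrm{conv}\{W(\sigma)\}$.

**Algorithm 1.** The inputs are a permutation-invariant law for a set $B\subseteq[m]$ with $|B|\le k$, a function $f$ for each block, and numbers $\gamma\in(0,1]$ and $\eta>0$. Start from any $x_1\in\mathcal K$. In round $t$:

1. With probability $1-\gamma$, play a random ranking with $\mathbb E W(\sigma_t)=x_t$, and set $\hat X_t=0$.
2. Otherwise draw $B$, play any ranking that begins with $B$, and set
$$\hat X_{t,I}=\frac{\mathbb 1(I\subseteq R_t\cap B)\,f(|R_t\cap B|-|I|)}{\gamma\,\mathbb P(I\subseteq B)}.$$
For the second block of AUC, use the complement of $R_t$.
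3. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta\hat X_t$ onto $\mathcal K$.

**Theorem 10.** Suppose that in each block $\mathbb P(I\subseteq B)\ge q_*$, that $|f(y)|\le V_*/(y+1)$ for all $y$, and that for all $R\supseteq I$,
$$\Big|\mathbb E\big[f(|R\cap B|-|I|)\mid I\subseteq B\big]-g(|R|-|I|)\Big|\le\frac{\varepsilon_*}{|R|-|I|+1}.$$
Then, for suitable $\gamma$ and $\eta$, Algorithm 1 has regret at most
$$4\varepsilon_*T+C(D\ln m)^{1/3}(V_*T/q_*)^{2/3}.$$
For AUC and NDCG it uses $\mathrm{poly}(m)$ arithmetic operations per round.

**Discussion.** The conditions on $f$ form a linear program with $O(m)$ variables and constraints, which is solved once. For AP we make no claim about running time, because $\mathcal K$ then has pairwise coordinates.

## 9 Conclusion

For normalized measures, the observed fraction of the list determines the regret exponent until the horizon is exponentially long. This answers the question of Chaudhuri and Tewari (2017) for AUC, NDCG and AP, including the dependence on $m$ and $k$, whenever $k/m$ is bounded away from one.

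We have not optimized the logarithmic factors, and they are too large to give numerical guidance for short lists. We also leave open the sharp dependence on $m$ when $k=m-o(m)$, graded relevance, and an efficient algorithm for AP.

## A Proofs for Section 5

**Proof of Lemma 1.** For $1/(r+1)$ and $1/(r+2)$, take $d\mu=ds$ and $d\mu=s\,ds$.

For $Z$ we use the following terms.

- A *completely monotone* function is the Laplace transform of a nonnegative measure on $[0,\infty)$. Products of such functions are completely monotone.
- A finite function $x\mapsto\int_0^\infty(1-e^{-xt})\ell(t)\,dt$ with $\ell$ completely monotone is a *complete Bernstein function*.

The reciprocal of a nonzero complete Bernstein function has the form $b+\int_{[0,\infty)}(x+y)^{-1}\kappa(dy)$, with $b\ge0$ and $\kappa$ a nonnegative measure (Schilling et al., 2012, Theorem 7.3).

The function $\ln(1+x)$ is complete Bernstein, with $\ell(t)=e^{-t}/t$. Since $w(x)\to0$ as $x\to\infty$, it follows that $w(x)=\int_0^\infty e^{-xt}\ell_0(t)\,dt$ with $\ell_0$ completely monotone. Summing over $x=1,\dots,r$ shows that $Z$ extends to
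$$Z(x)=\int_0^\infty(1-e^{-xt})\frac{\ell_0(t)}{e^t-1}\,dt.$$
Because $t/(e^t-1)\le e^{-t/2}$, we have $Z(x)\le x\,w(1/2)\le2x$.

The function $1/(e^t-1)=\sum_{i\ge1}e^{-it}$ is completely monotone, so $Z$ is complete Bernstein. It is also unbounded. Hence
$$\frac1{Z(x)}=\int\frac{\kappa(dy)}{x+y},\qquad \kappa(\{0\})=\lim_{x\downarrow0}\frac x{Z(x)}\ge\frac12.$$
Take $\mu$ with density $\int s^y\kappa(dy)\ge1/2$. Its $r$th moment is $1/Z(r+1)$, and its mass is $1/Z(1)=1$. ∎

**Proof of Lemma 2.** (a) We have $H_{d,j}=\mathbb E[\varphi_j(x)\mid\mathbf S]$. The operator $\mathcal A\varphi=\mathbb E[\mathbb E[\varphi(x)\mid\mathbf S]\mid x]$ is self-adjoint. Given $|\mathbf S|=r$, the variable $x$ has law $\mathrm{Beta}(r+1,\beta+d-r)$, so
$$\mathbb E[x^j\mid\mathbf S]=\prod_{i<j}\frac{r+1+i}{d+\beta+1+i}.$$
Averaging over $r\sim\mathrm{Bin}(d,x)$ shows that $\mathcal Ax^j$ is $\lambda_{d,j}x^j$ plus terms of lower degree. Self-adjointness then gives $\mathcal A\varphi_j=\lambda_{d,j}\varphi_j$. The claim follows from $\mathbb E[H_{d,j}H_{d,l}]=\mathbb E[\varphi_l\,\mathcal A\varphi_j]$.

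(b) The Rodrigues formula for Jacobi polynomials (Szegő, 1975, §4.3) reads
$$\varphi_j(x)=\sqrt{1+2j/\beta}\ \frac{(1-x)^{1-\beta}}{j!}\,\frac{d^j}{dx^j}\big[x^j(1-x)^{j+\beta-1}\big].$$
At $x=0$ the set $\mathbf S$ is empty. Hence
$$H_{d,j}(\emptyset)=(\mathcal A\varphi_j)(0)=\lambda_{d,j}\sqrt{1+2j/\beta}.$$
Multiply by $\pi_d(\emptyset)=\beta/(d+\beta)$.

(c) The functions $g(r)=s^r$ span all functions on $\{0,\dots,d\}$, so it suffices to treat them. Integrating by parts $j$ times shows that $\mathbb E[\varphi_j(x)(1-x+sx)^d]$ equals a constant independent of $s$ times
$$(1-s)^j\int_0^1x^j(1-x)^{j+\beta-1}(1-x+sx)^{d-j}\,dx.$$
Expand the last factor, evaluate the beta integrals, and fix the constant by setting $s=0$. The result is $\nu_{d,j}(\emptyset)\sum_rc_r(1-s)^js^r$, where
$$c_r=\binom{j+r}r\prod_{i<r}\frac{d-j-i}{d+\beta-1-i}.$$
Finally, $\nabla^js^r=(1-s)^js^r$. ∎

We will also use the following consequences of the definition of $b_d(j)$. It is non-increasing in $j$, and for $j<d$,
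$$b_{d-1}(j)\ge\frac{b_d(j)}d,\qquad b_d(j+1)\ge\frac{b_d(j)}{2d+1}.\tag{1}$$

**Proof of Lemma 3.** Take $\beta=1$, $d=m-i$ and $d'=k-i$. Then $|\mathbf S|$ is uniform on $\{0,\dots,d\}$. The functions $H_{d,0},\dots,H_{d,d}$ form an orthogonal basis, and $|H_{d,j}|\le\sqrt{(d+1)b_d(j)}$.

Write $g=\sum_ja_jH_{d,j}$. Since $\binom{j+r}r(1-s)^js^r\le1$, Lemmas 1 and 2 give
$$0\le a_j\le\frac{(d+1)\,\nu_{d,j}(\emptyset)}{b_d(j)}=\sqrt{2j+1}.$$

The marginal of $\nu_{d,l}$ on $d'$ objects is $\nu_{d',l}$. So the function $r\mapsto\mathbb EH_{d',j}(Y_r)$ has inner product $b_{d'}(j)\mathbb 1(j=l)$ with $H_{d,l}$. Therefore
$$\mathbb EH_{d',j}(Y_r)=\frac{b_{d'}(j)}{b_d(j)}H_{d,j}(r).$$

Let $J=\{j\le k-2:b_m(j)^{1/2}>\Phi\}$, and set
$$f=\sum_{j\in J}a_j\frac{b_d(j)}{b_{d'}(j)}H_{d',j}.$$
For $j\in J$, the definition of $\Phi$ gives $b_m(j)^2/b_k(j)\le T\Phi^3$. Also $b_d(j)\le b_m(j)$, and $b_{d'}(j)\ge b_k(j)/m^2$ by (1). This proves the bound on $f$.

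The bias is $-\sum_{j\notin J}a_jH_{d,j}$. If $j\notin J$ and $j\le k-2$, then $b_m(j)\le\Phi^2$. If $j\ge k-1$, then (1) gives
$$b_m(j)\le(2m+1)^2\,b_m(k+1)\le(2m+1)^2\Phi^2.$$
This proves the bound on the bias. ∎

**Proof of Lemma 4.** Let $v=1-q+qu=1-q/L$. For a real vector $(\delta_r)_{0\le r<m}$, define
$$Q(z)=\sum_r\delta_rz^r,\qquad E_0=\sum_r|\delta_r|v^r,\qquad E_1=\sum_yu^y\Big|\sum_r\delta_r\mathbb P(Y_r=y)\Big|.$$
Then $E_1\le E_0$. We have $|Q|\le E_0$ on the disc $|z|\le v$. Since $\mathbb Ez^{Y_r}=(1-q+qz)^r$, we also have $|Q|\le E_1$ on the disc $|z-(1-q)|\le qu$.

The map $\zeta=(v+z)/(v-z)$ sends these two discs to the half-planes $\mathrm{Re}\,\zeta\ge0$ and $\mathrm{Re}\,\zeta\ge uh$. Whenever $\mathrm{Re}\,\zeta\ge u$, Hadamard's three-lines theorem and the weighted AM–GM inequality give
$$|Q(z)|\le E_0^{1-1/h}E_1^{1/h}\le\varepsilon E_0+VE_1.\tag{2}$$
This region contains the interval $[0,1-q]$ and the disc $|z|\le1/(4L)$.

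As a function of $\delta$, the right side of (2) is the support function of the compact convex set
$$\mathcal G=\big\{\,r\mapsto\mathbb Ef(Y_r)+e(r)\ :\ |f(y)|\le Vu^y,\ |e(r)|\le\varepsilon v^r\,\big\}.$$

(a) Integrating (2) and applying the separation theorem shows that $r\mapsto\int_{[0,1-q]}s^r\,d\mu$ lies in $\mathcal G$. The remaining part of $g$ has the unbiased estimator
$$y\mapsto\int_{(1-q,1]}\Big(1-\frac{1-s}q\Big)^y\,d\mu(s),$$
which lies between $0$ and $g(y)$. Add the two estimators, and use $(y+1)u^y\le L$ and $(r+1)v^r\le L/q$.

(b) Cauchy's estimate and (2) give $|\delta_r|\le(4L)^r(\varepsilon E_0+VE_1)$. Summing over $r<n$ shows that $g\in(4L)^n\mathcal G$. ∎

## B Proofs for Section 6

**Proof of Lemma 5.** (a) We bound relative entropy by the $\chi^2$ divergence. Let $P^0$ be the law of a probe in which $S$ is instead drawn from $\pi_{m'}$. Then $P_{\xi'}\ge\omega P^0/2$.

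The difference $P_\xi-P_{\xi'}$ is $\omega\alpha$ times a product of three signed measures, one for each of $a$, $A$ and $S$. The law $P^0$ is also a product. Restricting to the top $k$ objects preserves both product forms. For each factor, we bound the sum of squared signed mass divided by $P^0$-mass.

- *Targets.* The signed mass is $\pm1/(2N)$ on two targets. The sum is $1/N$ before restriction, and restriction cannot increase it.
- *Hidden objects.* Each of the $U=U(\sigma)$ observed singletons has signed mass $-1/(2M)$ and probability $1/(2M)$. Seeing no relevant hidden object has signed mass $U/(2M)$ and probability at least $1/2$. The sum is at most $U/M$.
- *Crowd.* If $d$ crowd objects are observed, the sum is $\lambda_{d,j}/\lambda_{m',j}\le\rho$ by Lemma 2(a).

The divergence is therefore at most $(2/\omega)(\omega\alpha)^2\,U\rho/(NM)$.

(b) Move one hidden object from the top $k$ to the bottom. When $R=[m]\setminus F$, at least $m-M-k\ge(m-k)/2$ relevant objects each rise by one rank.

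- For AUC, each rise gains at least $1/m^2$.
- For NDCG, each rise gains at least $c/(m^2\ln^2m)$, since $w(i)-w(i+1)\ge c/(m\ln^2m)$.
- For AP, the $l$th relevant object gains at least $l/(|R|m^2)$. The objects that rise are the last relevant ones, so their average $l$ is at least $|R|/2$.

For small enough $c_*$, the total gain is at least $8\omega/M$ in every case. This outcome has probability at least $1/4$.

By monotonicity, the move can hurt only when the moved object is relevant. That has probability $\omega/(2M)$. The expected gain thus rises by at least $\omega/M$. Repeat the move for each of the $U(\sigma)$ hidden objects.

(c) Let $\psi(r)$ be $1/Z(r)$ for NDCG, $1/r$ for AP, and $1/r+1/(m-r)$ for AUC. Call $\mathbb E[\mathbb 1(a\in R)\psi(|R|)]$ the *score* of $a$. By construction, the score of every winner exceeds that of every loser by
$$\frac{\omega\alpha}{4N}\sum_S\Delta(S)\,\nabla\psi(|S|+1)=\frac{\omega\alpha}{4N}\,\Delta(\emptyset)\sum_{r=0}^{m'-j}c_r\nabla^{j+1}\psi(r+1),\tag{3}$$
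where the equality is Lemma 2(c). Only values of $\psi$ on $\{1,\dots,m-1\}$ occur here.

Every term on the right is nonnegative. For $1/Z(r)$ and $1/r$ this follows from Lemma 1. For $1/(m-r)$ it holds because $j+1$ is even. Lemma 1 also gives
$$\nabla^{j+1}\psi(1)\ge\frac12\int_0^1(1-s)^{j+1}\,ds=\frac1{2(j+2)}.$$
By Lemma 2(b), the score difference is at least $\omega\alpha G/(4N)$.

*AUC and NDCG.* Up to a constant, the expected gain is the sum of the scores weighted by $-i/m$ or $w(i)$ at rank $i$. Consecutive weights differ by at least $c/(m\ln^2m)$.

Sort $\sigma$ by score using adjacent swaps. No swap loses anything, and each swap of a winner with a loser gains at least $c\,\omega\alpha G/(Nm\ln^2m)$. For any two misordered pairs, the higher of the two losers lies above both winners. So with $e=e_\xi(\sigma)$, there are at least $e+\binom e2\ge e^2/2$ such swaps.

*AP.* Here $N=1$. Suppose the pair is misordered. If it occupies the first two ranks, swapping it gains half the score difference.

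Otherwise, move both targets to the top. The two singleton outcomes together gain at least $\frac14(\frac12-\frac13)$. The outcome $[m]\setminus F$ loses nothing, and probes lose at most $\omega\le1/100$. The net gain exceeds $\omega\ge\omega\alpha G$. ∎

**Proof of Lemma 6.** Consider a learner with worst-case regret $\mathcal R$, and draw the $R_t$ independently from $P_\xi$. Then $\mathbb E_\xi\sum_t\mathrm{gap}_\xi(\sigma_t)\le\mathcal R$.

Let $\xi'$ differ from $\xi$ in one coordinate. By Lemma 5(a,b) and the chain rule, the relative entropy between the laws of the whole interaction is at most $2\alpha^2\rho\mathcal R/N$.

Suppose $\mathcal R\le N/(4\alpha^2\rho)$. Pinsker's inequality then bounds the total variation distance by $1/2$. For uniform $\xi$, each pair is consequently misordered with probability at least $1/4$ in each round. Hence $\mathbb E\,e_\xi(\sigma_t)^2\ge N^2/16$, and Lemma 5(c) gives $\mathcal R\ge c\alpha T\Gamma$.

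In all cases, $\mathcal R\ge c\min\{N/(\alpha^2\rho),\ \alpha T\Gamma\}$. Take $\alpha=\min\{1,(N/(\rho T\Gamma))^{1/3}\}$. ∎

**Proof of Theorem 8.** For the lower bound, take $N=M=\beta=1$, so that $m'=m-3$. Let $j_*$ attain the maximum in $\Phi$, and let $j\in\{j_*,j_*+1\}$ be odd. Then $j\le k+2\le m'$. By (1),
$$\Gamma\ge m^{-C}b_m(j_*)^{1/2},\qquad \rho\le m^C\,\frac{b_k(j_*)}{b_m(j_*)}.$$
Lemma 6 now gives $\mathcal R_T^*\ge m^{-C}T\Phi$.

For the upper bound, if $k\le2$ then $\Phi\ge b_m(3)^{1/2}\ge c$, and $\mathcal R_T^*\le T$ suffices. Otherwise let $B$ be a uniform $k$-subset. By Lemma 3, Theorem 10 applies with $q_*=m^{-2}$, $V_*=m^C\sqrt{T\Phi^3}$ and $\varepsilon_*=m^C\Phi$. It gives $\mathcal R_T^*\le m^CT\Phi$. ∎

**Proof of Theorem 7.** Bounded $m$ leaves finitely many games, each with positive minimax regret. We may therefore assume that $m$ is large, and then $L\le2m^{1/6}$. Put $\tau=\max\{1,T/D\}$. The claimed rate is $T\tau^{-\theta}$, and $\ln\tau\le L$.

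*Upper bound.* If $p\le1/L$, then $\tau^{-\theta}\ge1/e$ and there is nothing to prove.

Otherwise let $p_0=\min\{p,1/2\}$, and include each object in $B$ independently with probability $q=p_0(1-1/L)$. For every fixed $n\ge0$ and large $m$, Hoeffding's inequality gives
$$\mathbb P(|B|>k-n)\le\exp\big(-m/(2L^4)\big)\le T^{-2}.\tag{4}$$
We may thus analyze a learner that always observes all of $B$. The actual learner imitates it until some $B$ is too large, which adds at most one to the regret.

Apply Lemma 4(a) with $\varepsilon=\tau^{-1/(2h+1)}$. Since $h=\frac{1-p_0}{p_0}(1+O(1/L))$, we have $1/(2h+1)=\theta+O(1/L)$. Hence $\varepsilon\le C\tau^{-\theta}$. Moreover $V\ge1$ and $V^2=\varepsilon^3\tau$.

If $T<D$, the trivial bound suffices. Otherwise apply Theorem 10 with $q_*=q^2$, $V_*=3LV$ and $\varepsilon_*=L\varepsilon/q$. Since $q\ge1/(2L)$ and $D^{1/3}(VT)^{2/3}=\varepsilon T$, the regret is at most $L^CT\tau^{-\theta}$.

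*Lower bound.* Take $M=\lceil(m-k)/(8L)\rceil$. Take $N=\lfloor m/(8L)\rfloor$ for AUC and NDCG, and $N=1$ for AP. Then
$$m'\ge m(1-1/L),\qquad N\ge D/(16L),\qquad \Gamma\ge(1-p)^2L^{-C}G.$$
We consider three ranges of $p$.

*Case $p\ge1/2$.* Take $j=1$ and $\beta=m'$. Then $G\ge c$ and $\rho\le1$, and Lemma 6 gives the claim.

*Case $1/L\le p<1/2$.* Take $\beta=k/L$. Given $y\in[0,2L]$, let $j$ be the least odd positive integer with $j(j+\beta)\ge ky$. Then
$$j\le2L^2+2=O(k/L),\qquad j(j+\beta)=ky+O(k/L).$$
Apply $(a-b)/a\le\ln(a/b)\le(a-b)/b$ to each factor of $1/\lambda_{d,j}$. For $d>j$ this gives
$$\frac{j(j+\beta)}{d+\beta+j}\le-\ln\lambda_{d,j}\le\frac{j(j+\beta)}{d-j}.$$
Taking $d=m'$ and $d=k$ yields $\lambda_{m',j}\ge ce^{-py}$ and $\lambda_{k,j}\le Ce^{-y}$. Consequently,
$$G\ge cL^{-4}e^{-py/2},\qquad \rho\le Ce^{-(1-p)y}.\tag{5}$$
Choose $y=2\ln\tau/(2-p)$. Then $G\ge cL^{-4}\tau^{-\theta}$ and $\rho\le C\tau^{\theta-1}$. Both $T\Gamma$ and $N/\rho$ are at least $L^{-C}T\tau^{-\theta}$, and Lemma 6 applies.

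*Case $p<1/L$.* Increase $k$ to $\lceil m/L\rceil$, which cannot increase the minimax regret. The previous case then gives $\mathcal R_T^*\ge L^{-C}T$. ∎

## C Proofs for Section 7

**Proof of Theorem 9.** Constants in this proof may depend on $n$. As before, we may assume that $m$ is large.

*Upper bound.* The case $p\le1/L$ is trivial. Otherwise choose $q$ and $B$ as in the proof of Theorem 7.

The function $1/Z(\min\{r+1,n\})$ is a constant plus a function covered by Lemma 4(b). It therefore has an estimator $f$ of size at most $L^CV$ and bias at most $L^C\varepsilon$.

Run exponential weights over the at most $m^n$ ordered lists of length $n$. In each round, play the sampled list followed by the remaining objects of an independent set $B$. By (4), we may assume that all of $B$ is observed, at an additive cost of one. Estimate the gain of a list $(a_1,\dots,a_n)$ by
$$\frac1q\sum_{i=1}^nw(i)\,\mathbb 1(a_i\in R_t\cap B)\,f(|R_t\cap B|-1).$$

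With $K$ experts and gains in $[-b,b]$, exponential weights has regret $O(b\sqrt{T\ln K})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our regret is thus at most $L^C(\varepsilon T+V\sqrt T)$. Take $\varepsilon=T^{-1/(2h)}\le CT^{-\theta'}$, for which $V\sqrt T=\varepsilon T$.

*Lower bound.* Use the construction of Section 6 with $N=M=1$ and $\omega=1/100$. Remove $n-2$ objects from the crowd and add them to every probe, so that $m'=m-n-1$. The proof of Lemma 5(a) is unchanged.

Define scores using $\psi(r)=1/Z(\min\{r,n\})$. A probe has size $n-1+|A|+|S|$, so only $S=\emptyset$ contributes to the score difference. That difference is
$$\frac{\omega\alpha}4\Big(\frac1{Z(n-1)}-\frac1{Z(n)}\Big)\Delta(\emptyset)\ge c\alpha G.$$

If a misordered pair occupies the first two ranks, swapping it gains $1-w(2)$ times this amount. Otherwise, moving both targets to the top gains at least $(w(2)-w(3))/4-\omega>0.02$. Every misordering therefore costs at least $c\alpha G$.

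Take $\alpha=\min\{1,(\rho T)^{-1/2}\}$. The total relative entropy between the two instances is at most $2\omega$. Pinsker's inequality gives $\mathcal R_T^*\ge c\alpha GT$.

- If $p\ge1/2$, take $j=1$ and $\beta=m'$ to obtain $c\sqrt T$.
- If $1/L\le p<1/2$, use (5) with $y=\ln T/(1-p)$. Then $\alpha\ge c$ and $G\ge cL^{-4}T^{-\theta'}$.
- If $p<1/L$, increase $k$ to $\lceil m/L\rceil$. ∎

## D Proofs for Section 8

**Proof of Theorem 10.** In every block,
$$\sum_{I\subseteq R}|W_I(\sigma)|\le|R|-|I|+1$$
whenever the sum is nonempty. For singletons this holds because $|W_I|\le1$. For the pairs of AP, the sum is $\sum_{l\ge2}(l-1)/i_l\le|R|-1$. With at most two blocks, it follows that for every $x\in\mathcal K$,
$$\big|\langle x,\ \mathbb E[\hat X_t\mid\text{past}]-X(R_t)\rangle\big|\le2\varepsilon_*.$$

Let $Y=|R_t\cap B|$, using the complement of $R_t$ for the second block of AUC. A block of $\hat X_t$ has at most $\binom Y{|I|}\le(Y-|I|+1)^2$ nonzero entries. The bound on $f$ therefore gives
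$$\mathbb E\|\hat X_t\|_2^2\le\frac{2V_*^2}{\gamma q_*^2}.$$

Projected gradient ascent satisfies, for every $x\in\mathcal K$ (Zinkevich, 2003),
$$\sum_t\langle x-x_t,\hat X_t\rangle\le\frac{\|x-x_1\|_2^2}{2\eta}+\frac\eta2\sum_t\|\hat X_t\|_2^2.$$
An exploration round costs at most one. Taking $x=W(\sigma)$ for the best ranking $\sigma$, the regret is at most
$$\gamma T+4\varepsilon_*T+\frac{4D\ln m}\eta+\frac{\eta TV_*^2}{\gamma q_*^2}.$$
Optimize $\eta$ and take $\gamma=(DV_*^2\ln m/(q_*^2T))^{1/3}$. If this value exceeds one, the claimed bound is at least $T$ and holds trivially.

For AUC and NDCG, $\mathcal K$ is, up to a similarity, the convex hull of the permutations of a single vector. Euclidean projection onto such a polytope takes $\mathrm{poly}(m)$ operations, as does writing one of its points as a mixture of vertices (Suehiro et al., 2012). ∎
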